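# Limits of Attribute Selection for Conformal Classification with Equalized Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether conformal calibration on a few selected attributes can also equalize coverage for the attributes that were not selected. We consider $K$ binary attributes, continuous scores, and prediction sets that use one score threshold in each protected cell. Both undercoverage and overcoverage of a group count as errors. If the same attributes are protected for everyone, protecting $K-1$ of them can leave as large an error as protecting none. If attributes are chosen case by case, the logarithm of the number of cells needed for error $\epsilon$ has worst-case order $\log\log K+\epsilon^{-2}$, for small $\epsilon$ and $K\ge\epsilon^{-8}$. Randomized selection removes the first term. With $2n$ i.i.d. observations and $K$ between a multiple of $\log n$ and $\exp(n^{1/4})$, the minimax error is constant for a common selection and of order $1/\sqrt{\log n}$ for case-by-case selection.

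## 1 Introduction

### 1.1 Selection, Fairness, and the Groups Left Out

Conformal inference guarantees coverage within disjoint groups by calibrating separately in each of them [2, 3]. With $K$ binary sensitive attributes this creates $2^K$ cells, and the calibration data soon run out. Zhou and Sesia [1] proposed Adaptively Fair Conformal Prediction (AFCP), which audits the model and protects only the attributes showing the strongest bias. They develop it for one or two attributes and indicate that it extends to more.

AFCP targets coverage conditional on the selected attributes. It is useful as a compromise when the other groups then need little attention. We study how far this compromise can be improved. Could a better selection rule, or a few more attributes, bring every group close to the nominal coverage?

The obstacle is that exact calibration moves errors without removing them. In each cell, the fraction $\alpha$ of individuals with the largest scores remains uncovered. These individuals may all share an unprotected attribute, even one that showed no bias before calibration.

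### 1.2 Background on Calibration within Protected Cells

Fix $\alpha\in(0,1/2]$ and $K\ge2$. An individual has features $X$, a label $Y\in[L]$, and sensitive attributes $G=G(X)\in\{0,1\}^K$. A fixed model provides nonconformity scores $s(x,y)$. Throughout, we assume that $S=s(X,Y)$ has no atoms. Every such law of $(G,S)$ arises in some classification problem, since $S$ may be one of the features.

A *rule* is a partition of $\{0,1\}^K$ into cells $c$, together with thresholds $t_c\in[-\infty,\infty]$. It outputs
$$\hat C(x)=\{y:s(x,y)\le t_c\}\quad\text{when }G(x)\in c.$$
Its *size* is the number of cells with $t_c<\infty$. Conformal calibration gives an infinite threshold to any cell without data, so it cannot produce a rule whose size exceeds the sample size.

Write $P(c)=\mathbb P[G\in c]$, $e=\mathbf 1\{Y\notin\hat C(X)\}$, $\xi=e-\alpha$, and $a_c=\mathbb E[e\mid G\in c]$. Define
$$V=\sum_cP(c)(a_c-\alpha)_+,\qquad \Delta=\max_{k\in[K],\,m\in\{0,1\}}\big|\mathbb E[\xi\,\mathbf 1\{G_k=m\}]\big|,\qquad\Gamma=V+\Delta .$$
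Thus $V=0$ means that the protected cells have valid coverage. The gap $\Delta$ concerns all $2K$ single-attribute groups: a group of probability $\pi$ has coverage within $\Delta/\pi$ of $1-\alpha$. We call $\Gamma$ the *error* of the rule.

A rule is *calibrated* if $a_c=\alpha$ whenever $P(c)>0$. Every partition has calibrated thresholds. Every calibrated rule, including the marginal one, has $\Gamma=\Delta\le\alpha(1-\alpha)$.

We distinguish three ways of selecting attributes.

- A *common-set rule on* $A\subseteq[K]$ has one cell for each value of $G_A$.
- A *case-by-case rule* has cells of the form $\{g:g_A=u\}$, where $A$ may differ between cells. The leaves of a decision tree on the attributes are an example.
- A *lottery* draws a rule independently of $(X,Y)$. Then $V$ and the expectations inside $\Delta$ also average over the draw, and the size is the largest size that can be drawn.

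AFCP outputs a union of threshold sets, which is again a threshold set. It is therefore a common-set rule whenever its selection does not change with the test point or the placeholder label. Zhou and Sesia report that such stability is typical in large samples.

### 1.3 Preview of Our Contributions: The Number of Cells Needed

Let $M^*$ be the smallest size with which a given type of rule can reach $\Gamma\le\epsilon$ for every law of $(G,S)$. We prove matching upper and lower bounds for four types.

| Type of rule | Size needed |
|---|---|
| Common set of attributes | $M^*\asymp2^K$ |
| Attributes chosen case by case | $\log M^*\asymp\log\log K+\epsilon^{-2}$ |
| Lottery over rules of either type above | $\log M^*\asymp\epsilon^{-2}$ |
| Arbitrary deterministic partition | $M^*\asymp\epsilon^{-2}\log K$ |

*Table 1. Worst-case sizes for $\epsilon\le\epsilon_0(\alpha)$ and $K\ge\epsilon^{-8}$. Constants depend only on $\alpha$.*

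The lower bounds hold even when the distribution is known, so a better audit cannot avoid them. The upper bounds use calibrated rules and need no bound on the score density.

We also find the exact order of the worst-case error of a common set in terms of the mutual information between score and attributes. Finally, we derive minimax rates for finite samples.

### 1.4 Table of Contents

Section 2 presents the selection methods and their limits for a known distribution. Section 3 treats finite samples, and Section 4 discusses limitations. Appendix A1 states three lemmas, and Appendix A2 contains the proofs.

### 1.5 Related Works

Equalized coverage is due to Romano et al. [2]. Zhou and Sesia [1] and Jin and Ren [4] study coverage conditional on a selection, whereas our subject is the groups that the selection leaves out. Gao et al. [5] assess and reduce the disparities that remain in prespecified finer strata after group-wise calibration. Barber et al. [6] handle overlapping groups through conservative thresholds, and Deng et al. [7] use trees for hierarchical groups.

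The closest positive result is that of Jung et al. [8]. For scores in $[0,1]$ with conditional densities at most $\rho$, they obtain coverage conditional on group and threshold. Their algorithm makes a number of single-group updates polynomial in $\rho/\epsilon$, which bounds the number of attributes it consults. For our criterion, Theorem 1 shows that a common set needs order $\min\{K,\epsilon^{-2}\log\rho\}$ attributes, for $\rho\ge3$ and small $\epsilon$. Theorem 2 removes $\rho$ altogether.

Quantile regression on group indicators [8, 9, 10] also equalizes coverage for overlapping groups. It escapes our lower bounds by using up to $2^K$ thresholds without calibrating within cells.

Recent work compares deterministic and randomized multi-group predictors. Noarov and Roth [11] identify atoms as the obstacle to derandomizing multicalibration, and they round with one random seed per cell. Our separate treatment of heavy and light regions is in the same spirit. Lu, Noarov and Roth [12] study the sample complexity of calibrated multiaccuracy, an analogue of our criterion for means. They use sign tests on an ordered domain to force many distinct predictions, as does the lower bound in Theorem 3.

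Several of our tools are standard. These are the information-increment argument [13], Maurey's sampling argument [14], hyperbolic-cosine balancing [15], and the minimax approach to multi-group guarantees [16].

## 2 Selection Methods and Their Limits

### 2.1 Selecting One Set of Attributes for Everyone

Suppose the score orders individuals by their first attribute, breaks ties by the second, and so on. Whichever attributes are protected, the first unprotected one then decides who is left uncovered. Replacing each attribute in this hierarchy by a majority vote over a block gives the worst case, up to constants, for each budget on the mutual information $I(S;G)$, measured in nats.

**Theorem 1.**

*(a) For all $K,L\ge2$ there is a classification problem with independent Bernoulli$(\alpha)$ attributes and the following properties.*

- *Every common-set rule on a set $A\ne[K]$ with $V=0$ has $\Delta\ge\alpha(1-\alpha)$ and $\mathbb E|\hat C(X)|\ge(1-\alpha)L$.*
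- *If that rule is calibrated, some group $\{G_k=1\}$ has coverage zero.*
- *A calibrated rule on $A=[K]$ has $\Gamma=0$ and $|\hat C(X)|\le1$.*

*(b) Let $\beta\ge1$ and $0\le J<K$. For every law with $I(S;G)\le\beta$, some calibrated common-set rule on at most $J$ attributes has*
$$\Gamma\le\sqrt{\frac{\beta}{8(J+1)}}.$$
*Conversely, there is a law with $G$ uniform and $I(S;G)\le\beta$ under which every common-set rule on at most $J$ attributes has*
$$\Gamma\ge\frac{\alpha}{17}\min\Big\{1,\sqrt{\frac{\beta}{J+1}}\Big\}.$$

If $S\in[0,1]$ has conditional densities at most $\rho$ given $G$, then $I(S;G)\le\log\rho$. After rescaling to $[0,1]$, the score in the lower bound has conditional densities at most $2^\beta$. So for $\rho\ge3$, both halves of part (b) hold in this smooth class with $\beta=\log\rho$.

Counting overcoverage is essential, because undercoverage alone can be reduced by unions. Start from the marginal set. Repeatedly find the group with the largest excess $\mathbb E[\xi\mathbf 1\{G_k=m\}]$, and take the union with the set calibrated on its attribute. Each step lowers total miscoverage by at least that excess, so within $J$ steps the largest excess is at most $\alpha/(J+1)$. Part (a) shows that the resulting sets can contain every label for most individuals, in a problem where one label suffices.

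### 2.2 Selecting Attributes Case by Case

A common set can push the errors toward the same group in every part of the population. Algorithm 1 protects different attributes in different parts, so that the errors do not accumulate in any one group.

For a region $B\subseteq\{0,1\}^K$ divided into calibrated cells, define its *imbalance* as
$$v(B)=\mathbb E[\xi\,G\,\mathbf 1\{G\in B\}]\in\mathbb R^K.$$
The gap $\Delta$ of a calibrated rule is the sup norm of the sum of the imbalances of its regions.

**Algorithm 1. Balanced attribute selection.**

**Input:** the law of $(G,S)$ and a tolerance $\epsilon\in(0,1/2]$.

1. Set $J=\lceil1/(4\epsilon^2)\rceil$, $w=2\epsilon^2/\log(2K)$, $\eta=\sqrt{32\log(2K)/w}$, and $z=0\in\mathbb R^K$.
2. Start a tree at $\{0,1\}^K$. While some leaf $B$ has $P(B)>w$ and some $k$ satisfies $\epsilon/2<\mathbb P[G_k=1\mid G\in B]<1-\epsilon/2$, split $B$ on $k$.
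3. Make each leaf with $P(B)>w$ a calibrated cell.
4. Visit the other leaves $B$ in any order. At each one:
   - Set $\theta_k=\sinh(\eta z_k)/\sum_l\cosh(\eta z_l)$ for $k\in[K]$.
   - Split $B$ on at most $J$ attributes and calibrate, choosing them so that $\langle\theta,v(B)\rangle\le P(B)/(4\sqrt J)$. Lemma 2 shows that this is possible.
   - Add $v(B)$ to $z$.

**Output:** the tree and its thresholds.

**Theorem 2.**

*(a) For every law, Algorithm 1 returns a calibrated case-by-case rule with $\Gamma\le\epsilon$ and at most*
$$\epsilon^{-3}\,2^{\lceil1/(4\epsilon^2)\rceil}\log(2K)$$
*cells. Each cell fixes $O(\epsilon^{-2}+\epsilon^{-1}\log\log(2K))$ attributes.*

*(b) For every law and every $J\ge1$, some lottery over calibrated common-set rules on at most $J$ attributes has $\Gamma\le1/(4\sqrt J)$.*

*(c) Let $M\ge1$ and $K\ge9\log_2(4M)$. There is a law with $G$ uniform and $I(S;G)\le\log2$ under which every case-by-case rule of size at most $M$, and every lottery over such rules, has*
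$$\Gamma\ge\frac{\alpha}{136\sqrt{\log_2(4M)}}.$$

At a fixed small tolerance, case-by-case selection thus reduces the number of protected attributes per individual from $K$ to $O(\log\log K)$. By part (c), the exponential cost in $\epsilon^{-2}$ remains even when the attributes carry only one bit of information about the score.

### 2.3 Learning Arbitrary Groups

The next result separates the two costs in Theorem 2(a). The factor $\log K$ is needed by every deterministic partition. The exponential factor disappears once cells need not be intersections of attributes.

**Theorem 3.** *Let $M\ge1$ be an integer. For every law, some calibrated rule with at most $M$ cells has*
$$\Gamma\le\frac32\sqrt{\frac{\log(2K)}{M}}.$$
*If $K\ge64M^2$, there is a law under which every rule of size at most $M$ has*
$$\Delta\ge\frac{\alpha}{20}\min\Big\{1,\sqrt{\frac{\log_2(K/(32M^2))}{M}}\Big\}.$$

**Corollary 1.** *There is $\epsilon_0(\alpha)>0$ such that Table 1 holds for all $\epsilon\le\epsilon_0(\alpha)$ and $K\ge\epsilon^{-8}$.*

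## 3 Performance with Finite Samples

Suppose we observe $2n$ i.i.d. labeled points. A *procedure* is any map from these data to a rule that gives an infinite threshold to every cell containing no data. It may use the same points for selection and calibration. We evaluate $\Gamma$ on an independent test point, conditional on the data.

**Theorem 4.** *Assume $9\log_2(8n)\le K\le\exp(n^{1/4})$.*

*(a) There is a law under which every common-set procedure has $\Gamma\ge\alpha/17$ almost surely.*

*(b) There is a law under which every case-by-case procedure has $\Gamma\ge\alpha/(136\sqrt{\log_2(8n)})$ almost surely.*

*(c) There is a case-by-case procedure such that, for every law, $\Gamma\le C/\sqrt{\log n}$ with probability at least $1-1/n$, where $C$ is universal. If $\hat A$ denotes the attributes fixed by the test point's cell, this procedure also satisfies*
$$\mathbb P\big[Y\in\hat C(X)\mid\hat A,\,G_{\hat A}\big]\ge1-\alpha, \tag{1}$$
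*with probability taken over both the data and the test point.*

Equation (1) is the adaptive equalized coverage of [1]. So that guarantee can be combined with vanishing error on all unselected groups. Among case-by-case procedures, the best possible worst-case rate is $1/\sqrt{\log n}$.

Averaging coverage over the data turns a procedure into a lottery. Part (a) does not address that averaged coverage, but the bound in part (b) still applies to it by Theorem 2(c).

## 4 Discussion

Enlarging or optimizing a common set of protected attributes cannot equalize coverage for all groups without distributional assumptions, short of protecting every attribute. Varying the attributes across individuals, or drawing them at random, can do so. The number of cells then grows at most logarithmically in $K$, but exponentially in $\epsilon^{-2}$.

These are worst-case results, and they are compatible with the good performance of AFCP when bias is concentrated in one attribute. They concern a fixed score and cells defined through the sensitive attributes. They do not restrict methods that modify the score or let the threshold vary inside a cell.

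Three questions remain open. We have not optimized the dependence on $\alpha$. For case-by-case rules we determine $\log M^*$ up to constants, which does not decide whether the costs $\log K$ and $2^{\Theta(\epsilon^{-2})}$ add or multiply. Finally, the bounds of Theorem 3 match only when $K$ is at least a sufficiently large power of $M$.

## A1 Auxiliary Results

Let $W=\sum_cP(c)|a_c-\alpha|$, averaged over the draw in the case of a lottery. Since $W=2V-\mathbb E\xi$ and $|\mathbb E\xi|\le2\Delta$, every rule and every lottery satisfies
$$W\le2\Gamma,\qquad\big|\mathbb E[\xi(G_k-\tfrac12)]\big|\le\Delta. \tag{A1}$$
The second bound follows by writing $G_k-\frac12$ as half the difference of two group indicators.

If $B$ is divided into calibrated cells, the positive and negative parts of $\xi\mathbf 1\{G\in B\}$ both have mean $\alpha(1-\alpha)P(B)$. Hence, if the values of $f$ on $B$ lie in an interval of length $D$,
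$$\big|\mathbb E[\xi f(G)\mathbf 1\{G\in B\}]\big|\le\alpha(1-\alpha)DP(B)\le DP(B)/4. \tag{A2}$$

In all examples, $U$ is uniform on $(0,1)$ and independent of everything else. The *majority* of a block of $r$ attributes is the indicator that their sum exceeds $r/2$. An attribute in the block is *pivotal* if flipping it changes the majority. For uniform $G$ this has probability
$$\gamma_r=\binom{2h}{h}4^{-h}\ge\frac1{\sqrt{2r}},\qquad h=\lfloor r/2\rfloor, \tag{A3}$$
by the standard bound $\binom{2h}{h}4^{-h}\ge1/(2\sqrt h)$ for $h\ge1$, together with $\gamma_1=1$.

**Lemma 1.** *Let $G$ be uniform, let $H$ be the majority of a block containing $k$, and let $c=\{g:g_A=u\}$ be a cell with $k\notin A$. Suppose that, given $G\in c$, we have $S=s_0+\lambda(H+R)$, where $s_0$ and $\lambda>0$ are constants and $R\in(0,1)$ is independent of the block. Then, for any threshold,*
$$\mathbb E[\xi(G_k-\tfrac12)\mid G\in c]\ge\tfrac14\big(\alpha\,\mathbb P[k\text{ is pivotal}\mid G\in c]-|a_c-\alpha|\big).$$

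**Lemma 2.** *Let $P(B)>0$, $\|\theta\|_1\le1$, and $J\ge1$. There is a set $A$ with $|A|\le J$ such that dividing $B$ according to $G_A$ and calibrating gives $\langle\theta,v(B)\rangle\le P(B)/(4\sqrt J)$.*

**Lemma 3.** *Let $B_1,\dots,B_T$ be disjoint regions of probability at most $w$, each divided into calibrated cells. Put $\eta=\sqrt{32\log(2K)/w}$, $z^i=\sum_{j<i}v(B_j)$, and $\theta^i_k=\sinh(\eta z^i_k)/\sum_l\cosh(\eta z^i_l)$. Then $\|\theta^i\|_1\le1$ and*
$$\Big\|\sum_iv(B_i)\Big\|_\infty\le\sum_i\langle\theta^i,v(B_i)\rangle+\sqrt{\frac{w\log(2K)}8}.$$

## A2 Mathematical Proofs

### Proof of Theorem 1

*Part (a).* Let the $G_k$ be independent Bernoulli$(\alpha)$ variables, and let $Y$ be independent of them and uniform on $[L]$. Set $X=(G,U,Y)$, so that the features determine the label. Put $N(g)=\sum_k2^{K-k}g_k$ and
$$s(X,y)=\begin{cases}N(G)+U,&y=Y,\\ N(G)+1,&y\ne Y.\end{cases}$$
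On $A=[K]$, the thresholds $t_g=N(g)+1-\alpha$ are calibrated. They give $\Gamma=0$ and exclude every wrong label.

Now let $A\ne[K]$, and let $k$ be the smallest index outside $A$. Within a cell $c$, the attributes $G_1,\dots,G_{k-1}$ are fixed. Therefore every value of $S$ with $G_k=1$ exceeds every value with $G_k=0$.

If individuals in $c$ with $G_k=0$ were missed with positive probability, all those with $G_k=1$ would be missed too. Since $\mathbb P[G_k=1\mid G\in c]=\alpha$, this would give $a_c>\alpha$. So $V=0$ forces $t_c\ge N(g)+1$ for all $g\in c$ with $g_k=0$.

It follows that $\hat C(X)=[L]$ whenever $G_k=0$. This gives $\mathbb E|\hat C(X)|\ge(1-\alpha)L$ and $\mathbb E[\xi\mathbf 1\{G_k=0\}]=-\alpha(1-\alpha)$. If the rule is calibrated, then $e\le G_k$ and $\mathbb Ee=\mathbb EG_k$, so $e=G_k$ almost surely.

*Part (b), upper bound.* Start from $A_0=\emptyset$. Given $A_j$, take a calibrated rule on $A_j$, with miss indicator $e_j$ and gap $\Delta_j$. Let $k_j$ attain the gap, and put $A_{j+1}=A_j\cup\{k_j\}$. Calibration gives
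$$\Delta_j=\big|\mathbb E\,\mathrm{Cov}(e_j,G_{k_j}\mid G_{A_j})\big|.$$
For two binary variables, the total variation distance between their joint law and the product of their marginals is twice their absolute covariance. By Pinsker's inequality, their mutual information is at least eight times their squared covariance.

Given $G_{A_j}$, the variable $e_j$ is a function of $S$. The data processing inequality and Jensen's inequality therefore yield
$$I(S;G_{k_j}\mid G_{A_j})\ge I(e_j;G_{k_j}\mid G_{A_j})\ge8\Delta_j^2.$$
By the chain rule, $8\sum_{j=0}^J\Delta_j^2\le I(S;G)\le\beta$. Some $j\le J$ thus satisfies the claim.

*Part (b), lower bound.* Let $G$ be uniform and $\ell=\min\{\lfloor\beta\rfloor,J+1\}$. Divide the first $J+1$ attributes into $\ell$ nonempty blocks, each of size at most
$$b=\lceil(J+1)/\ell\rceil\le\max\{1,4(J+1)/\beta\}.$$
Let $H_1,\dots,H_\ell$ be their majorities, and set
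$$S=\sum_{j=1}^\ell2^{\ell-j}H_j+U.$$
The score depends on $G$ only through $\ell$ bits, so $I(S;G)\le\ell\log2\le\beta$. Also, $2^{-\ell}S\in[0,1]$ has conditional densities at most $2^\beta$.

Take any rule on $A$ with $|A|\le J$. Let $j$ be the first block not contained in $A$, and choose $k\notin A$ in that block. Each cell fixes $H_1,\dots,H_{j-1}$, and the blocks remain independent given the cell. So Lemma 1 applies with
$$H=H_j,\qquad\lambda=2^{\ell-j},\qquad R=\lambda^{-1}\Big(\sum_{i>j}2^{\ell-i}H_i+U\Big).$$
Averaging over cells and using (A1) and (A3) gives $\alpha/\sqrt{2b}\le4\Delta+W\le6\Gamma$. The claim follows because $6\sqrt8<17$. ∎

### Proof of Theorem 2

*Part (a).* Consider the tree after Step 2. A leaf other than the root has a parent of probability above $w$, so its own probability exceeds $\epsilon w/2$. There are thus at most $2/(\epsilon w)=\epsilon^{-3}\log(2K)$ leaves. Each split multiplies the probability by at most $1-\epsilon/2$, so the depth is at most $1+(2/\epsilon)\log(1/w)$. Step 4 multiplies the number of leaves by at most $2^J$ and adds at most $J$ to the depth. This proves both size bounds.

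Let $B$ be a leaf handled in Step 3. Since it was not split, each attribute $k$ has a value $m$ with $\mathbb P[G_k=m\mid G\in B]\le\epsilon/2$. By calibration,
$$|v_k(B)|=\big|\mathbb E[\xi\mathbf 1\{G_k=m,\,G\in B\}]\big|\le\epsilon P(B)/2.$$

Each leaf handled in Step 4 has $P(B)\le w$ and $\langle\theta,v(B)\rangle\le\epsilon P(B)/2$. Apply Lemma 3 to these leaves and add the contribution of the others:
$$\Delta\le\frac\epsilon2\sum_BP(B)+\sqrt{\frac{w\log(2K)}8}=\epsilon.$$

*Part (b).* Let $v_A$ be the imbalance of the whole cube under a calibrated rule on $A$. Let $Q$ range over distributions on the finitely many sets with $|A|\le J$. By the minimax theorem and Lemma 2,
$$\min_Q\big\|\mathbb E_{A\sim Q}v_A\big\|_\infty=\max_{\|\theta\|_1\le1}\ \min_{|A|\le J}\langle\theta,v_A\rangle\le\frac1{4\sqrt J}.$$

*Part (c).* Let $b$ be the smallest odd integer with $b\ge8\log_2(4M)$. Then $16\le b\le9\log_2(4M)\le K$. Since $2^{b/8}\ge4M$ and $2^{b/8}\ge\sqrt b$,
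$$M2^{-b/4}\le\frac1{4\sqrt b}. \tag{A4}$$
Let $G$ be uniform, let $H$ be the majority of the first $b$ attributes, and set $S=H+U$. Then $I(S;G)\le\log2$.

Fix a case-by-case rule of size at most $M$. Let $Z$ count the attributes $k\le b$ that are pivotal and are not fixed by the cell of $G$. If a cell $c$ fixes $k$, then
$$\mathbb E[\xi(G_k-\tfrac12)\mid G\in c]\ge-\tfrac12|a_c-\alpha|.$$
Otherwise Lemma 1 applies. Averaging over cells and over $k\le b$ gives
$$\frac1b\sum_{k\le b}\mathbb E[\xi(G_k-\tfrac12)]\ge\frac{\alpha}{4b}\mathbb EZ-\frac W2. \tag{A5}$$

Let $F$ be the event that the majority is decided by a margin of one. There are $(b+1)/2$ pivotal attributes on $F$ and none outside it. Hence, by (A3), $\mathbb P[F]=2b\gamma_b/(b+1)\ge1/\sqrt b$.

Call a cell *deep* if it fixes more than $b/4$ attributes. On $F$ we have $Z\ge b/4$ unless the cell is deep. Deep cells with $t_c<\infty$ have total probability at most $M2^{-b/4}$. Cells with $t_c=\infty$ have $a_c=0$, so their total probability is at most $W/\alpha$. With (A4), this gives
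$$\mathbb EZ\ge\frac b4\Big(\frac3{4\sqrt b}-\frac W\alpha\Big).$$
Substituting into (A5),
$$\frac1b\sum_{k\le b}\mathbb E[\xi(G_k-\tfrac12)]+\frac9{16}W\ge\frac{3\alpha}{64\sqrt b}.$$
This inequality is preserved by averaging over a lottery. By (A1), its left side is at most $17\Gamma/8$. Thus $\Gamma\ge3\alpha/(136\sqrt b)$, and the bound $b\le9\log_2(4M)$ completes the proof. ∎

### Proof of Theorem 3

*Upper bound.* Put $w=1/M$. Give each attribute vector of probability at least $w$ its own calibrated cell. Such a cell has imbalance zero.

We form calibrated cells $B_1,B_2,\dots$ from the other vectors one at a time. Let $\mu_i$ be the probability still unassigned before step $i$. Let $\theta^i$ be as in Lemma 3, with $2w$ in place of $w$. The values of $f_i(g)=\langle\theta^i,g\rangle$ lie in an interval of length at most one.

If $\mu_i\ge2w$, sort the unassigned vectors by $f_i$. Cut this list into consecutive runs, ending each run as soon as its probability reaches $w$. Complete runs have probability in $[w,2w)$, and there are at least $\lfloor\mu_i/(2w)\rfloor\ge\mu_i/(4w)$ of them. On one of them, $f_i$ varies by at most $4w/\mu_i$. Take that run as $B_i$.

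If $0<\mu_i<2w$, take everything that remains as the last cell. Leftover vectors of probability zero may join any cell. All cells have positive probability and all but one have probability at least $w$, so there are at most $M$ of them.

In both cases, (A2) gives
$$\langle\theta^i,v(B_i)\rangle\le\frac{P(B_i)}4\min\Big\{1,\frac{4w}{\mu_i}\Big\}\le\frac{\sqrt w}2\cdot\frac{\mu_i-\mu_{i+1}}{\sqrt{\mu_i}}.$$
The sum over $i$ is at most $\frac12\sqrt w\int_0^1x^{-1/2}\,dx=\sqrt w$. By Lemma 3,
$$\Delta\le\sqrt w+\tfrac12\sqrt{w\log(2K)}\le\tfrac32\sqrt{\log(2K)/M}.$$

*Lower bound.* Put $\Lambda=\log_2(K/(32M^2))\ge1$, $d=\lfloor\Lambda\rfloor$, and $r=\lceil2M/d\rceil$. Then $r\le2M$ and $r\le\max\{1,8M/\Lambda\}$.

We use the following construction from [17]. There is a multiset $\Omega\subseteq\{-1,1\}^r$ with $|\Omega|\le8r^2$ such that a uniform element $\chi$ has unbiased, four-wise independent coordinates. For $x\in\mathbb R^r$, this gives $\mathbb E\langle\chi,x\rangle^2=\|x\|_2^2$ and $\mathbb E\langle\chi,x\rangle^4\le3\|x\|_2^4$. Hölder's inequality then gives
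$$\mathbb E|\langle\chi,x\rangle|\ge\frac{\|x\|_2}{\sqrt3}\ge\frac{\|x\|_1}{\sqrt{3r}}. \tag{A6}$$

Give each individual a uniform type $(i,j)\in[d]\times[r]$ and the score $S=ri+j+U$. For $\sigma\in\{-1,1\}^d$ and $\chi\in\Omega$, define the attribute
$$G_{\sigma,\chi}=\tfrac12(1+\sigma_i\chi_j).$$
There are at most $2^d\cdot32M^2\le K$ such attributes. Duplicate one of them to reach exactly $K$.

Fix a rule of size at most $M$, and let $x_{ij}=\mathbb E[\xi\mid\text{type }(i,j)]$. Each type lies in a single cell, and different types have disjoint score intervals. So the threshold of each cell falls inside the interval of at most one type.

All but at most $M\le dr/2$ types are therefore always covered or always missed. For these types, $|x_{ij}|\ge\alpha$. Now use (A1), maximize over $\sigma$, average over $\chi$, and apply (A6):
$$2\Delta\ge\frac1{dr}\sum_i\mathbb E_\chi\Big|\sum_j\chi_jx_{ij}\Big|\ge\frac1{dr\sqrt{3r}}\sum_{i,j}|x_{ij}|\ge\frac\alpha{2\sqrt{3r}}.$$
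The claim follows because $4\sqrt{24}<20$. ∎

### Proof of Corollary 1

The upper bounds follow from calibration on $[K]$, Theorem 2(a), Theorem 2(b), and Theorem 3, respectively. For the lower bounds, assume $\epsilon<\alpha/20$ and write $M=M^*$.

*Common sets.* Use the law of Theorem 1(b) with $\beta=K$ and $J=K-1$. Every rule on $A\ne[K]$ has $\Gamma\ge\alpha/17$. A rule on $[K]$ of size at most $2^{K-1}$ has $W\ge\alpha/2$, and hence $\Gamma\ge\alpha/4$. So $M>2^{K-1}$.

*Arbitrary partitions.* Note that $K\ge\epsilon^{-8}>2^{30}$. If $M\le K^{1/3}$, then $K\ge64M^2$ and $\log_2(K/(32M^2))\ge\frac16\log_2K$. Theorem 3 then gives $M\gtrsim\epsilon^{-2}\log K$. Otherwise $M>K^{1/4}K^{1/12}\gtrsim\epsilon^{-2}\log K$ directly.

*Lotteries and case-by-case rules.* Either $9\log_2(4M)>K\ge\epsilon^{-2}$, or Theorem 2(c) applies. In both cases $\log_2(4M)\ge(\alpha/136)^2\epsilon^{-2}$. So $\log M\gtrsim\epsilon^{-2}$ once $\epsilon_0$ is small enough. Deterministic case-by-case rules also obey the bound for arbitrary partitions, which supplies the term $\log\log K$. ∎

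### Proof of Theorem 4

*Parts (a) and (b).* Every output has size at most $2n\le2^{K-1}$. Part (a) follows from the argument for common sets in the proof of Corollary 1. Part (b) is Theorem 2(c) with $M=2n$.

*Part (c), construction.* The assumption on $K$ forces $n\ge16$, so $\epsilon=1/\sqrt{\log_2n}$ is at most $1/2$. Split the data into two halves. The scores are almost surely distinct.

Take the empirical law of the first half, and add to the score an independent uniform variable on $(0,\delta)$. Here $\delta$ is smaller than every spacing between scores in that half. Run Algorithm 1 on this atomless law. It returns thresholds $t'$ and a tree with at most $M$ leaves, where
$$M=\big\lceil2\epsilon^{-3}n^{1/4}\log(2K)\big\rceil=O(n^{1/2}\log^{3/2}n).$$

Suppose a leaf $c$ contains $n_c$ points of the second half. Let $t_c$ be their $\lceil(1-\alpha)(n_c+1)\rceil$-th smallest score, or $\infty$ if this rank exceeds $n_c$. The procedure outputs the tree with thresholds $t$.

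*Validity.* Given the first half, the partition is fixed. The test score is exchangeable with the second-half scores in its leaf, so coverage given the leaf is at least $1-\alpha$ [2, Theorem 1]. The pair $(\hat A,G_{\hat A})$ is determined by the first half and the leaf. The tower property gives (1).

*Error.* Consider the events $\{S>\tau_{c(G)}\}$, where $c(G)$ is the leaf of $G$ in any tree with at most $M$ leaves and the thresholds $\tau_c\in[-\infty,\infty]$ are arbitrary. Include also their intersections with each group $\{G_k=m\}$. There are at most $(4K)^M$ trees. This class therefore picks out at most
$$\mathcal N=(4K)^M(2K+1)(n+1)^M$$
subsets of any $n$ points.

By the Vapnik–Chervonenkis inequality [18, Theorem 12.5], the largest difference between empirical and true probabilities exceeds $\zeta$ with probability at most $8\mathcal N\exp(-n\zeta^2/32)$. Thus, with probability at least $1-1/n$, this difference is bounded in both halves by
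$$\zeta=O\big(\sqrt{M\log(Kn)/n}\big)=O(n^{-1/8}\log^{3/4}n).$$

On this event, the empirical and true values of $\Delta$ differ by at most $2\zeta$ for every such rule. Those of $W$ differ by at most $4\zeta$. To see the latter, write
$$W=\max_B\big(\mathbb E[\xi\mathbf 1\{G\in B\}]-\mathbb E[\xi\mathbf 1\{G\notin B\}]\big),$$
with the maximum over unions of leaves. All events involved belong to the class, because thresholds may equal $\pm\infty$.

Under $t'$, the smoothing changes the miss probability of at most one point per leaf. So on the first half, $t'$ has empirical $W$ at most $M/n$ and empirical $\Delta$ at most $\epsilon+M/n$. On the second half, the number of scores in leaf $c$ exceeding $t_c$ is within $2$ of $\alpha n_c$. So $t$ has empirical $W$ at most $2M/n$. Under the true law, we obtain
$$W(t),\,W(t')\le4\zeta+2M/n,\qquad\Delta(t')\le\epsilon+2\zeta+M/n.$$

Within each leaf, the miss events of $t$ and $t'$ are nested. The two miss indicators therefore differ with probability
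$$\sum_cP(c)\,|a_c(t)-a_c(t')|\le W(t)+W(t').$$
Since $V(t)\le W(t)$, we conclude that
$$\Gamma(t)\le\Delta(t')+2W(t)+W(t')\le\epsilon+14\zeta+7M/n=O\big(1/\sqrt{\log n}\big).\qquad∎$$
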